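# Domain Adaptive Imitation Learning under Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when matching distributions of unpaired demonstrations recovers a correspondence between two Markov decision processes (MDPs). Kim et al. (2020) proved that single transitions suffice if the dynamics are deterministic, the induced chains are irreducible, and the action map is injective. We extend their theorem to all finite MDPs. For every expert MDP we find the exact number of consecutive transitions that must be matched. It is one for deterministic experts. For stochastic experts it lies between $n-2m+2$ and $n-m+1$, where the imitator has $n$ states and the expert has $m$ recurrent states. We then show how additional tasks can replace long windows. With $k\ge2$ actions and windows of $L\le n-m$ transitions, $\Theta(kr(m+r))$ tasks are necessary and sufficient in the worst case for zero-shot transfer, where $r=n-m-L+1$. Quadratic growth in $r$ is unavoidable for every communicating stochastic expert.

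## 1. Introduction

A person can learn a skill from a demonstrator with a different body, even when neither of them can repeat a movement exactly. Domain Adaptive Imitation Learning (DAIL), introduced by Kim et al. (2020), models this ability in two steps. The learner first aligns its states and actions with those of an expert, using unpaired demonstrations. It then runs the expert's policies through the alignment.

The main theorem of Kim et al. (their Theorem 2) justifies the first step. It considers two objectives: the adapted policy should be optimal, and its transitions should be distributed like the expert's. The theorem identifies the solutions with structure-preserving maps called MDP reductions. Determinism is essential to its proof. If an expert action has one outcome, a wrong transition falls outside the support of the target distribution. If it has several, errors at different states can cancel.

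In this work we determine how much matching is needed to rule out such cancellation. Our contributions are the following.

1. We prove an *alignment theorem for all finite MDPs*, with the *exact window length for every expert* (Theorem 2). Its identification part needs no determinism, irreducibility, aperiodicity or injectivity. The theorem of Kim et al. is a special case.
2. We find the *number of alignment tasks* needed with shorter windows, up to a factor of 8 in the worst case (Theorem 3). This addresses their question about minimal alignment task sets.
3. We show that the *original single-transition objectives* still identify statewise correspondences for almost every self domain that lumps onto a given expert (Proposition 1). We also bound the error under inexact matching (Proposition 2).

## 2. Domain Adaptive Imitation Learning

An MDP $\mathcal M=(\mathcal S,\mathcal A,P,\eta,R)$ has finite state and action spaces, a transition kernel $P(s'|s,a)$, an initial distribution $\eta$, and a reward $R$ discounted by $\gamma\in(0,1)$. Omitting $R$ gives a domain.

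Let $\mathcal A^*(s)$ be the set of maximizers of the optimal action-value function at $s$. A policy is *optimal* if it maximizes the return from every state. Any policy that plays only actions in $\mathcal A^*$ is optimal, and for stationary policies the converse holds (Puterman, 1994). Policies are stationary unless we say otherwise. A policy is *covering* if its support at each $s$ equals $\mathcal A^*(s)$. It is *unichain* if its Markov chain has one recurrent class. Transient states and periodicity are allowed.

We write $\mathcal M_x$ for the self MDP, with states $z$, and $\mathcal M_y$ for the expert MDP, with states $s$. An *alignment* is a pair of arbitrary maps $f:\mathcal S_x\to\mathcal S_y$ and $g:\mathcal A_y\to\mathcal A_x$. It turns an expert policy $\pi$ into the self policy $\hat\pi=g\circ\pi\circ f$. Running $\hat\pi$ produces the *co-domain process* $(\hat s_t,\hat a_t)$:
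$$\hat s_t=f(z_t),\qquad \hat a_t\sim\pi(\cdot|\hat s_t),\qquad z_{t+1}\sim P_x(\cdot|z_t,g(\hat a_t)).$$

Let $Y$ be the set of recurrent expert states reachable from $\eta_y$ under a covering policy, and let $m=|Y|$. This set is the same for all covering policies and is closed under optimal actions.

## 3. Alignable MDPs

With stochastic dynamics, the co-domain history determines only a distribution over self states. We therefore state preservation of dynamics in terms of such distributions, which we call beliefs.

**Definition 1.** An alignment $(f,g)$ is a **reduction** if it preserves:

1. (optimality) $g(\mathcal A_y^*(f(z)))\subseteq\mathcal A_x^*(z)$ for all $z\in\mathcal S_x$.
2. (dynamics) For each $s\in Y$ there is a nonempty set $B_s$ of distributions on $f^{-1}(s)$ such that, for all $b\in B_s$ and $a\in\mathcal A_y^*(s)$,
$$\sum_z b(z)P_x(\cdot|z,g(a))=\sum_{s'\in Y}P_y(s'|s,a)\,b_{s'}\quad\text{for some }b_{s'}\in B_{s'}.\tag{1}$$

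The reduction is **pointwise** if there is a set $C\subseteq\mathcal S_x$ with $f(C)=Y$ such that, for all $z\in C$ and $a\in\mathcal A_y^*(f(z))$,
$$P_x(C|z,g(a))=1,\qquad P_x(f^{-1}(s')|z,g(a))=P_y(s'|f(z),a)\quad\forall s'.\tag{2}$$

In words, Eq. 1 says that a belief predicts the expert's next state correctly and is updated to another belief. Eq. 2 implies Eq. 1, by taking $B_s$ to be all distributions on $C\cap f^{-1}(s)$. In the setting of Kim et al., a reduction $(\phi,\psi)$ in their sense gives a pointwise reduction: take $f=\phi$, and let $g$ be a right inverse of $\psi$ on optimal actions.

**Theorem 1.** *Let $(f,g)$ be a reduction, and let $\pi$ be a possibly history-dependent expert policy that plays only optimal actions. Then $\hat\pi$ is optimal. If $z_0\sim b\in B_s$, the co-domain process has the law of the expert's trajectory from $s$.*

*Conversely, suppose $\pi$ is covering and $\hat\pi$ is optimal. If for each $s\in Y$ some law of $z_0$ gives the co-domain process the law of the expert's trajectory from $s$, then $(f,g)$ is a reduction.*

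Thus Definition 1 asks for exactly what is needed to act optimally and reproduce the expert's behavior. All proofs are in Appendix A.

## 4. Learning MDP Reductions

Let $\sigma^y_L$ be the Cesàro limit over $t$ of the law of the expert window $(s_t,a_t,\dots,a_{t+L-1},s_{t+L})$. Let $\sigma_L^{x\to y}$ be the corresponding limit for the co-domain process with $z_0\sim\eta_x$. Both exist because the chains are finite. For $L\ge1$ we consider two objectives:

- **Objective 1.** $\hat\pi$ is optimal.
- **Objective $2_L$.** $\sigma_L^{x\to y}=\sigma_L^y$.

Kim et al. use $L=1$. The length needed in general can be read off the expert's transition graph.

**Definition 2.** An **edge** is a triple $(s,a,s')$ with $s\in Y$, $a\in\mathcal A_y^*(s)$ and $P_y(s'|s,a)>0$. A state of $Y$ is a **merge** if at least two edges enter it. It is a **fork** if one of its optimal actions has at least two possible successors. For $n\ge m$, the **critical window** is
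$$L^*(n)=1+\max\{\ell\le n-m:\text{ some walk }s_1,\dots,s_\ell\text{ starts at a merge and ends at a fork}\}.$$
Walks follow edges, may repeat states, and may consist of a single state. We set $\max\emptyset=0$.

**Theorem 2.** *Let $\mathcal M_y$ be any finite MDP, let $\pi$ be any covering policy, and let $n\ge m$.*

*(a) Every reduction satisfies objective 1. It satisfies all the objectives $2_L$ for a suitable $\eta_x$, and for every $\eta_x$ if $\hat\pi$ is unichain.*

*(b) Let $\mathcal M_x$ be any MDP with at most $n$ states, and let $L\ge L^*(n)$. Every alignment that satisfies objectives 1 and $2_L$ is a reduction.*

*(c) Let $1\le L<L^*(n)$. There are an MDP $\mathcal M_x$ with at most $n$ states and an alignment, with $g$ bijective, that satisfies objectives 1 and $2_L$ but is not a reduction.*

So if the optimal policies of $\mathcal M_x$ are unichain, the solutions at the critical window are exactly the reductions. For no expert can the window be shortened. Without a fork, $L^*(n)=1$. With a fork,
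$$n-2m+2\le L^*(n)\le n-m+1,\tag{3}$$
and the upper bound is attained if some fork has an edge to itself.

**Corollary 1.** *If the expert has no fork, every solution of objectives 1 and $2_1$ with $\pi$ covering is a pointwise reduction. The set $C$ can be chosen to contain all self states of positive long-run frequency.*

Together with Theorem 2(a), this recovers the theorem of Kim et al. Their chains are irreducible, so $Y=\mathcal S_y$ and $C=\mathcal S_x$. Their $g$ is injective, so one takes $\phi=f$, lets $\psi=g^{-1}$ on the range of $g$, and sends other actions to their dummy action. We read their dummy state as a symbol outside the chain, since an irreducible optimal policy would otherwise visit it.

The next result describes when the stronger, pointwise conclusion is available for stochastic experts.

**Proposition 1.** *Fix an expert and a covering policy.*

*(a) If there is a fork, some self MDP with $m+1$ states has a reduction that satisfies every objective $2_L$ but is not pointwise.*

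*(b) Suppose $Y=\mathcal S_y$. Fix $\eta_x$, a surjection $\phi:\mathcal S_x\to\mathcal S_y$ and a map $\psi:\mathcal A_x\to\mathcal A_y$. Consider the polytope of kernels satisfying*
$$P_x(\phi^{-1}(s')|z,a')=P_y(s'|\phi(z),\psi(a'))\quad\forall z,a',s'.$$
*For almost every kernel in this polytope, every solution of objectives 1 and $2_1$ is a pointwise reduction.*

By (a), no test based on the law of the co-domain process can certify Eq. 2 in the worst case. Beliefs are therefore unavoidable in Theorem 2. By (b), they are unnecessary for generic aligned pairs.

## 5. Alignment Complexity

DAIL learns one alignment from several tasks and applies it to a new task. We now ask how many tasks are needed when the window is short.

A task enters objective $2_L$ only through its demonstrated policy, so we identify tasks with policies. Every deterministic policy is uniquely optimal for some reward. Every positive policy, meaning one that gives all actions positive probability, is the entropy-regularized optimum for the reward $\log\pi$.

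Fix an expert domain with $m$ states and $k\ge2$ actions. Assume it is communicating, so that the uniform policy is irreducible. Since tasks vary, all actions now count in Definition 2.

**Definition 3.** A list $\pi_1,\dots,\pi_N$ of unichain expert policies is **$(n,L)$-sufficient** if the following holds for every self domain with at most $n$ states and every alignment. If each $\hat\pi_i$ is unichain and satisfies objective $2_L$, then objective $2_L$ holds for every $\pi$ such that $\pi$ and $\hat\pi$ are unichain. The **alignment complexity** $N(n,L)$ is the least $N\ge1$ for which such a list exists.

A sufficient list guarantees zero-shot transfer of the expert's long-run behavior. In particular, it transfers the expert's average reward for any reward on expert states.

**Theorem 3.** *Let $n\ge m$, $L\ge1$ and $r=n-m-L+1$. If the expert is deterministic or $r\le0$, then $N(n,L)=1$. Otherwise:*

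*(a) $N(n,L)\le kr(m+r)$, and almost every list of $kr(m+r)$ policies is sufficient.*

*(b) If all entries of $P_y$ are positive, then $N(n,L)\ge\frac14(k-1)r(m+r)$.*

*(c) If all entries of $P_y$ are positive, and both the listed and the target policies are restricted to be deterministic, then at least $k^{\min(r,m)}$ policies are needed.*

*(d) For every stochastic expert, $N(n,L)\ge c\,r^2$, where $c>0$ depends only on the expert.*

*In the examples for (b)–(d), even the long-run state distribution of the target policy fails to transfer.*

For the single-transition objective and a fixed expert, this gives a dichotomy. One task suffices if the expert is deterministic, and $\Theta(n^2)$ tasks are needed otherwise. Parts (a) and (c) show that randomized demonstrations can be exponentially more useful than deterministic ones.

Finally, consider inexact matching for an arbitrary expert and policy. Start the self chain from its Cesàro limit and extend it to a two-sided stationary process. Define the *defect*
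$$\delta=\mathbb E\,\mathrm{TV}\big(\Pr(\hat s_1\in\cdot\mid(\hat s_t,\hat a_t)_{t\le0}),\ P_y(\cdot|\hat s_0,\hat a_0)\big).$$
It vanishes when all windows match.

**Proposition 2.** *With $\kappa=\max_s|f^{-1}(s)|$, every alignment satisfies*
$$\delta\le2\,\mathrm{TV}(\sigma_L^{x\to y},\sigma_L^y)+\sqrt{\frac{\ln\kappa}{2L}}.$$
*Conversely, let the expert be a fair coin with one action. For all integers $1\le\tau\le L$, some self MDP with at most $84L^22^\tau$ states has an alignment that satisfies objectives 1 and $2_L$ exactly and has $\delta\ge\frac1{11}\sqrt{\tau/L}$.*

For $\tau\ge\log_2L$, the two bounds agree up to a constant factor.

**Related Works:** The closest result is Theorem 2 of Kim et al. (2020), from which we take the objectives, the co-domain process and covering policies. Later guarantees for cross-domain transfer start from a given kind of shared structure. This is a state permutation in Zweig and Bruna (2020), an isometry in Fickinger et al. (2022), and a linear map between features in Mahajan et al. (2026). Theorem 2(b) certifies a many-to-one correspondence without assuming that one exists.

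Eq. 2 is the transition condition for MDP homomorphisms (Ravindran and Barto, 2002), or strong lumpability (Kemeny and Snell, 1976). It can be tested by criteria that use the self state itself (Geiger and Temmel, 2014). Eq. 1 is a controlled form of weak lumpability, which was characterized by Rubino and Sericola (1991) and Gurvits and Ledoux (2005). Crane et al. (2026) give a recent account. Theorem 1 translates that theory to DAIL.

It is also classical that windows of length $O(n)$ determine a function of a Markov chain (Gilbert, 1959; see Wieczyński, 2026, for a recent treatment). Our Lemma 1 is the standard subspace argument, and we do not claim the upper bound in Eq. 3 as new. Theorem 2 adds the exact threshold for every expert, with a counterexample at every shorter length.

We know of no earlier result like Theorem 3. Its upper bound uses parameter counting in the manner of Heintz and Schnorr (1980) and Sontag (2002), applied to the part of the dynamics that the window leaves undetermined. Müller and Montúfar (2022) study the underlying algebraic dependence of frequencies on policies. Our lower bounds embed signed linear systems in stochastic matrices, an idea that goes back to Turakainen (1969).

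The upper bound in Proposition 2 follows the argument of Sharan et al. (2018), who also prove a lower bound of the same order for prediction. Our example has the further property that its windows match exactly.

## 6. Discussion and future work

We have extended the alignment theorem of DAIL to stochastic dynamics and measured the cost of doing so, in window length and in tasks. The results concern finite MDPs and population distributions. Like the original objective, ours constrains the dynamics only on recurrent states.

The examples for Theorems 2 and 3 are small perturbations of aligned pairs, so they establish limits on exact identification. The number of tasks needed for approximate transfer from finite data remains open. So does the precise dependence of $N(n,L)$ on a sparse expert graph.

# Supplementary Materials

## A. Proofs

We first set up notation shared by the proofs. Vectors are row vectors, and $v\mathbf 1$ is the *mass* of $v$. Let $\nu$ and $\mu$ be the Cesàro limits of the state laws under $\pi$ and $\hat\pi$. Both are stationary, and the two window distributions are obtained by starting from them. We write $\mu_s$ for the restriction of $\mu$ to $f^{-1}(s)$, $f_*\mu$ for its image under $f$, and $\hat P_\pi$ for the transition matrix of $\hat\pi$.

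A *letter* is a triple $e=(s,a,s')$ with $s,s'\in\mathcal S_y$ and $a\in\mathcal A_y^*(s)$. It need not be an edge. Put $\pi_e=\pi(a|s)$ and $q_e=P_y(s'|s,a)$. Let $T_e$ be the block of the transition matrix of action $g(a)$ with rows $f^{-1}(s)$ and columns $f^{-1}(s')$.

A *word* is a sequence of letters, each starting where the previous one ends. Define $\pi_w,q_w,T_w$ by multiplying along the word $w$. If $w$ starts at $s$ and $z_0$ has a law $b$ on $f^{-1}(s)$, then
$$\Pr(\text{co-domain process begins with }w)=\pi_w\,bT_w\mathbf 1,\qquad\Pr(\text{expert from }s\text{ begins with }w)=\pi_wq_w.\tag{4}$$

For $0\le j\le\infty$, define the subspaces
$$K_j(s)=\{v\in\mathbb R^{f^{-1}(s)}:vT_w\mathbf 1=q_w\,v\mathbf 1\text{ for all finite words }w\text{ from }s\text{ of length}\le j\},$$
and let $K_j=\bigoplus_sK_j(s)\subseteq\mathbb R^{\mathcal S_x}$.

**Lemma 1.**

*(i) $K_{j+1}(s)$ consists of those $v\in K_1(s)$ with $vT_e\in K_j(s')$ for every letter $e=(s,a,s')$. If $K_j=K_{j+1}$, then $K_j=K_\infty$. Otherwise $\dim K_j\le|\mathcal S_x|-j$.*

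*(ii) The dynamics condition holds if and only if $K_\infty(s)$ contains a probability vector for every $s\in Y$. In that case every belief lies in $K_\infty$, and we may take $B_s$ to be all probability vectors in $K_\infty(s)$.*

*(iii) For optimal $\pi$, if $f_*\mu=\nu$ and $\mu\in K_L$, then objective $2_L$ holds. For covering $\pi$, the converse holds too.*

*Proof.* (i) For $v\in K_1(s)$, the vector $vT_e$ has mass $q_e\,v\mathbf 1$. So the condition on $v$ for the word $ew$ is the condition on $vT_e$ for $w$. This proves the recursion. It follows that once two consecutive spaces agree, all later ones agree. If $K_j\ne K_{j+1}$, all earlier inclusions are therefore strict.

(ii) Assume Eq. 1 and let $b\in B_s$. Then $bT_e=q_eb'$ for a belief $b'$ if $q_e>0$, and $bT_e=0$ otherwise. By induction, $b\in K_\infty(s)$.

Conversely, let $b\in K_\infty(s)$ be a probability vector. Then $bT_e$ is nonnegative, has mass $q_e$, and lies in $K_\infty(s')$ by (i). It is therefore zero or $q_e$ times a probability vector in $K_\infty(s')$. Summing over $s'$ gives Eq. 1.

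(iii) The two stationary processes give a word $w$ from $s$ the probabilities $\pi_w\,\mu_sT_w\mathbf 1$ and $\pi_w\nu(s)q_w$. Shorter windows are marginals of longer ones, and $\pi_w>0$ when $\pi$ is covering. ∎

### A.1 Proof of Theorem 1

By the optimality condition, $\hat\pi$ plays only optimal actions, so it is optimal. Eq. 4 also holds for history-dependent policies, with $\pi_w$ the product of the action probabilities along $w$. Its two probabilities agree because $b\in K_\infty(s)$.

For the converse, the support of $\hat\pi(\cdot|z)$ is $g(\mathcal A_y^*(f(z)))$, so optimality of $\hat\pi$ gives the optimality condition. The initial law given for $s$ is supported on $f^{-1}(s)$. Cancelling $\pi_w>0$ in Eq. 4 shows that it lies in $K_\infty(s)$. Now apply Lemma 1(ii). ∎

### A.2 Proof of Theorem 2

The counterexamples here and in Theorem 3 come from one construction. It computes a linear signal inside the fibers of $f$ and delays its visible effect.

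**Definition 4.** A **circuit with delay $L$** consists of the following data.

- Its nodes are the states of $Y$, called *sources*, and *gates* $1,\dots,d$, where $d\ge L$.
- Each node $j$ has a location $f(j)\in Y$, with $f(s)=s$ for sources.
- A *wire* $(j,a,i,c)$ runs from node $j$ to gate $i$ and has a real weight $c$. Here $j$ is a source or a gate with $j<i$, and $(f(j),a,f(i))$ must be an edge.
- Gate $d-L+1$ is the *head*. Every later gate has exactly one incoming wire, of weight 1, from the preceding gate. These later gates form the *tail*.
- Gate $d$ is located at a fork $s^\circ$. We fix an optimal action $a^\circ$ there with distinct possible successors $s^+$ and $s^-$.

Given an optimal policy $\pi$ and a stationary law $\nu$ of $\pi$ on $Y$, the *values* of the nodes are
$$h_s=\nu(s),\qquad h_i=\sum_{\text{wires }(j,a,i,c)}c\,\pi(a|f(j))\,h_j.$$

**Lemma 2.** *For each circuit there is an MDP $\mathcal M_x$ on its $m+d$ nodes, with $\mathcal A_x=\mathcal A_y$, for which $(f,\mathrm{id})$ satisfies the optimality condition. The following hold for all $\pi$ and $\nu$ as above.*

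*(i) Under an optimal action $a$, the move $z\to z'$ is possible exactly when $(f(z),a,f(z'))$ is an edge. The recurrent classes of $\hat\pi$ are the preimages of those of $\pi$ in $Y$. At most one stationary law of $\hat\pi$ has image $\nu$.*

*(ii) If the head has value zero, such a law exists and lies in $K_L$.*

*(iii) If $h_d\,\pi(a^\circ|s^\circ)\ne0$, no such law exists.*

*Proof.* Let $u_s$ be the uniform distribution on $f^{-1}(s)$. For a gate $i$, let $v_i$ be the point mass at $i$ minus the point mass at the source $f(i)$. The vector $u_s$ and the $v_i$ with $f(i)=s$ form a basis of $\mathbb R^{f^{-1}(s)}$. For $a\in\mathcal A_y^*(s)$, define the rows in $f^{-1}(s)$ of the transition matrix $P_a$ by
$$\begin{aligned}u_sP_a&=\sum_{s'}P_y(s'|s,a)\,u_{s'}+\sum_{\text{wires }(s,a,i,c)}\epsilon^{i}c\,v_i,\\ v_jP_a&=\sum_{\text{wires }(j,a,i,c)}\epsilon^{i-j}c\,v_i+\epsilon\,\mathbb 1\{j=d,\ a=a^\circ\}\,(u_{s^+}-u_{s^-}).\end{aligned}\tag{5}$$

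A point mass in $f^{-1}(s)$ equals $u_s$ plus a combination of the $v_j$ in that fiber. So its row is $\sum_{s'}P_y(s'|s,a)u_{s'}$ plus an $O(\epsilon)$ term. This term has mass zero and is supported on the fibers of possible successors of $(s,a)$. For small $\epsilon>0$, each row is therefore a probability vector with the support claimed in (i). The choice of $\epsilon$ does not depend on $\pi$.

Give these actions reward 0. Make all other actions self-loops with reward $-1$. Then $\mathcal A_x^*(z)=\mathcal A_y^*(f(z))$.

(i) An expert path of positive length lifts to a path between any two states above its endpoints, and every self path projects to an expert path. This identifies the recurrent classes. Every fixed vector of $\hat P_\pi$ is a combination of the stationary laws of these classes, with the class masses as coefficients. So a fixed vector with image $\nu$ is unique, and it is a probability vector.

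(ii), (iii) Any vector with image $\nu$ has the form
$$\mu=\sum_s\nu(s)u_s+\sum_i\epsilon^it_iv_i.$$
Compare coefficients in $\mu\hat P_\pi=\mu$ using Eq. 5. The coefficients of $v_1,\dots,v_d$ give $t_i=h_i$, one after another. Since $\nu$ is stationary, the coefficients of the $u_s$ then agree exactly when $h_d\,\pi(a^\circ|s^\circ)=0$. This proves (iii).

If the head has value zero, so does every tail gate, and the fixed vector exists. For $0\le j\le L$, let $W_j$ be spanned by all $u_s$ and the $v_i$ with $i\le d-j$. Then $\mu\in W_L$. For $j\ge1$, the basis of $W_j$ omits $v_d$, so $W_j\subseteq K_1$ by Eq. 5. Each $T_e$ maps the relevant fiber of $W_j$ into $W_{j-1}$, because a tail gate is fed only by its predecessor. Lemma 1(i) and induction give $W_j\subseteq K_j$. Hence $\mu\in K_L$. ∎

We now prove the three parts of the theorem.

**Part (a).** Objective 1 follows from Theorem 1. Choose $b_s\in B_s$ and take $\eta_x=\sum_{s\in Y}\nu(s)b_s$. By Theorem 1, the co-domain process has the law of the stationary expert process, so all windows match. If $\hat\pi$ is unichain, $\sigma_L^{x\to y}$ does not depend on $\eta_x$. This argument applies to every optimal $\pi$ whose $\nu$ is supported on $Y$.

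**Part (b).** Objective 1 gives the optimality condition, since $\pi$ is covering. We claim that all windows match. Otherwise there is an $\ell\ge L$ such that $2_\ell$ holds and $2_{\ell+1}$ fails.

By Lemma 1(iii), $f_*\mu=\nu$ and $\mu\in K_\ell\setminus K_{\ell+1}$. So $\dim K_\ell\le n-\ell$ by Lemma 1(i). The space $K_\ell$ contains the $m$ independent vectors $\mu_s$, $s\in Y$. Hence $\ell\le n-m$.

Let $\Delta(w)$ be the probability of $w$ under the stationary co-domain process minus its probability under the stationary expert process. Choose $w=e_0\cdots e_\ell$ with $\Delta(w)\ne0$, and write $e_i=(s_i,a_i,s_{i+1})$.

Every letter of a word with $\Delta\ne0$ is an edge. Indeed, the letter has positive probability under one of the two processes, and they agree on single letters.

Summing over the final state gives
$$\sum_{s'}\Delta\big(e_0\cdots e_{\ell-1}(s_\ell,a_\ell,s')\big)=\pi(a_\ell|s_\ell)\,\Delta(e_0\cdots e_{\ell-1})=0.$$
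One term is nonzero, so at least two are. Thus $s_\ell$ is a fork. Summing over the first letter and using stationarity gives
$$\sum_{e\text{ ending at }s_1}\Delta(e\,e_1\cdots e_\ell)=\Delta(e_1\cdots e_\ell)=0.$$
Again at least two terms are nonzero, so $s_1$ is a merge.

The walk $s_1,\dots,s_\ell$ now shows that $L^*(n)\ge\ell+1>L$, a contradiction. So all windows match and $\mu\in K_\infty$. For each $s\in Y$, the probability vector $\mu_s/\nu(s)$ lies in $K_\infty(s)$. Lemma 1(ii) gives the dynamics condition.

**Part (c).** Put $\ell=L^*(n)-1\ge L$, and take a walk $s_1,\dots,s_\ell$ from a merge to a fork. Build a circuit with delay $\ell$ and $\ell$ gates placed along this walk. Its head is gate 1.

Choose distinct edges $(p_1,a'_1,s_1)$ and $(p_2,a'_2,s_1)$. Along them, add wires from the sources $p_1,p_2$ to the head, with weights
$$c_1=\frac1{\nu(p_1)\pi(a'_1|p_1)},\qquad c_2=-\frac1{\nu(p_2)\pi(a'_2|p_2)}.$$
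All gates have value zero. Lemma 2 gives an MDP with $m+\ell\le n$ states in which $\mu=\sum_s\nu(s)u_s$ is stationary and lies in $K_\ell$. With $\eta_x=\mu$, objectives 1 and $2_\ell$ hold, and hence so does $2_L$.

Let $w$ consist of the edge $(p_1,a'_1,s_1)$, the edges of the walk, and $(s^\circ,a^\circ,s^+)$. Apply its letters to $u_{p_1}$. By Eq. 5 and induction, the result after $j$ letters, for $1\le j\le\ell$, is
$$q_{w'}u_{s_j}+\epsilon^jc_1v_j+(\text{a combination of the }v_i\text{ with }i<j),$$
where $w'$ is the prefix of length $j$. The last letter gives
$$u_{p_1}T_w\mathbf 1=q_w+\epsilon^{\ell+1}c_1\ne q_w.$$
So $\mu\notin K_{\ell+1}$. Since $\mu$ is the only stationary law with image $\nu$, objective $2_{\ell+1}$ fails for every $\eta_x$. By part (a), the alignment is not a reduction. ∎

**Proof of Eq. 3.** The upper bound is immediate. The recurrent class of a fork has more edges than states, so it contains a merge. Some walk with at most $m$ states leads from this merge to the fork. It can be extended repeatedly by a cycle of length at most $m$. If $n\ge2m$, this gives a valid $\ell\in[n-2m+1,n-m]$. If $n<2m$, the lower bound is trivial.

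A fork with an edge to itself also has an incoming edge from another state of its class. It is then a merge, and walks of every length are available. ∎

**Proof of Corollary 1.** Here $L^*(n)=1$, so part (b) applies. Let $B_s$ be all probability vectors in $K_\infty(s)$, and let $C$ be the union of their supports over $s\in Y$. Then $C$ contains the support of $\mu$. The right side of Eq. 1 is a single belief $b_{s'}$. By nonnegativity, every state in the support of $b$ moves into the support of $b_{s'}$ with probability one. This is Eq. 2. ∎

### A.3 Proof of Proposition 1

(a) Use a circuit with delay 1, one gate and no wires. By Eq. 5, the sets $B_s=\{u_s\}$ satisfy Eq. 1, and all windows match from $\eta_x=\sum_s\nu(s)u_s$. By Lemma 2(i), the only closed set $C$ with $f(C)=Y$ is $\mathcal S_x$. Under $a^\circ$, the two states above $s^\circ$ enter $f^{-1}(s^+)$ with probabilities that differ by $\epsilon$. So Eq. 2 fails.

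(b) Parametrize the polytope by the conditional law of the next state within each possible $\phi$-fiber. The parameter space is a product of simplices. Fix $(f,g)$. In the relative interior, the graph of $\hat P_\pi$ is constant. The absorption probabilities and the stationary laws of the recurrent classes solve nonsingular linear systems, so $\mu$ is a rational function of the parameters.

Consequently $f_*\mu=\nu$ holds either on a null set or throughout the interior. Discard the finitely many null sets that arise as $(f,g)$ varies, and consider a pair of the second kind.

Let $D$ contain one point from each $\phi$-fiber. Choose interior parameters for which every conditional law gives $D$ mass greater than $1-\min_s\nu(s)$. By stationarity, $\mu(D)>1-\min_s\nu(s)$. Since $f_*\mu=\nu$, this forces $f(D)=\mathcal S_y$. So $f$ is bijective on every such $D$.

Replacing one point of $D$ by another point of its fiber shows that $f$ is constant on $\phi$-fibers. Hence $f$ and $\phi$ have the same fibers, and $P_x(f^{-1}(s')|z,g(a))$ depends on $z$ only through $f(z)$. For optimal $a$, objective $2_1$ forces it to equal $P_y(s'|f(z),a)$. Thus Eq. 2 holds with $C=\mathcal S_x$, and objective 1 gives the optimality condition. ∎

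### A.4 Proof of Theorem 3

Give both domains zero reward. Then every action is optimal, $Y=\mathcal S_y$, and the covering policies are the positive ones. Number the actions $a_1,\dots,a_k$. A policy has $p=m(k-1)$ free coordinates $\pi(a|s)$, $a\ne a_k$.

If the expert is deterministic or $r\le0$, then $L\ge L^*(n)$. Matching the uniform policy yields a reduction by Theorem 2(b). The proof of Theorem 2(a) then gives matching for every target policy. So $N(n,L)=1$. From now on, the expert has a fork and $r\ge1$. In particular, $m\ge2$.

**Part (a).** Let $\mathbb F$ be the countable field generated over $\mathbb Q$ by the entries of $P_y$, and let $N=kr(m+r)$. For almost every list of $N$ policies, the $Np$ free coordinates are algebraically independent over $\mathbb F$. Such policies are positive. We show that every such list is sufficient.

Fix a self domain and an alignment that satisfy the hypothesis of Definition 3. By Lemma 1(iii), each $K_L(s)$ contains a probability vector. If $K_{L-1}=K_L$, Lemma 1 shows that the alignment is a reduction, and we finish as above. Otherwise,
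$$\dim K_{L-1}\le n-L+1=m+r,\qquad\dim K_L\le m+r-1.$$

For each $s$, choose a basis of $K_L(s)$ with one vector of mass one and all others of mass zero. Extend it to a basis of $K_{L-1}(s)$ by vectors of mass zero.

Let $v$ be a basis vector of $K_L(s)$ and let $a$ be an action. By Lemma 1(i), the vector $\sum_{s'}vT_{(s,a,s')}$ lies in $K_{L-1}$. Its coordinates on the $m$ basis vectors of mass one are $(v\mathbf 1)P_y(s'|s,a)$, which lie in $\mathbb F$. Collect its other coordinates, over all $v$ and $a$, in a tuple $\theta$. The length $D$ of this tuple satisfies
$$D=k\dim K_L\,(\dim K_{L-1}-m)\le k(m+r-1)r<N.$$

Let $M(\pi)$ be the matrix, in these bases, of the map
$$K_L\to K_{L-1},\qquad v\mapsto v-v\hat P_\pi.$$
Its minors of order $\dim K_L$ are polynomials in the free coordinates of $\pi$, with coefficients in $\mathbb F(\theta)$. When $\hat\pi$ is unichain, the fixed vectors of $\hat P_\pi$ are the multiples of $\mu$. So all these minors vanish at $\pi$ if and only if $\mu\in K_L$. In particular, they vanish at every $\pi_i$.

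Suppose some minor is a nonzero polynomial. Then the coordinates of each $\pi_i$ have transcendence degree at most $p-1$ over $\mathbb F(\theta)$. Therefore
$$Np\le\operatorname{trdeg}_{\mathbb F}\mathbb F(\theta,\pi_1,\dots,\pi_N)\le D+N(p-1),$$
which contradicts $D<N$.

So all these minors vanish identically, and $\mu\in K_L$ for every target policy $\pi$. Since $K_L\subseteq K_1$, the law $f_*\mu$ is stationary for the expert. It equals $\nu$ because $\pi$ is unichain. Lemma 1(iii) gives objective $2_L$.

**A principle for lower bounds.** A circuit with delay $L$ and at most $r$ gates up to and including the head has at most $m+r+L-1=n$ nodes. Suppose that, as some weights vary, the head's value ranges over the span of $J$ functions of $\pi$ that are linearly independent on positive policies. Then $N(n,L)\ge J$.

To see this, take fewer than $J$ unichain policies. Some nontrivial combination of the $J$ functions vanishes at all of them. In the corresponding MDP, their adapted policies are unichain and satisfy $2_L$, by Lemma 2(i), (ii). At some positive policy the head is nonzero, and then $h_d\,\pi(a^\circ|s^\circ)\ne0$. By Lemma 2(iii), this policy has $f_*\mu\ne\nu$.

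**Part (b).** Every triple is now an edge and every state is a fork, so a tail can be attached anywhere. Also, $\nu$ is positive and continuous on the whole set of policies. Fix states $s_1\ne s_2$, and put
$$\alpha=\pi(a_1|s_1),\qquad\beta=\pi(a_1|s_2),\qquad i_0=\lfloor r/2\rfloor,\qquad j_0=\lceil r/2\rceil.$$

Place gates $U_1,\dots,U_{i_0}$ at $s_1$, followed by gates $V_{j_0-1},\dots,V_0$ at $s_2$. The head is $V_0$. Using action $a_1$ and weight 1, wire the two chains
$$s_1\to U_1\to\dots\to U_{i_0},\qquad V_{j_0-1}\to\dots\to V_0.$$
The gate $U_i$ has value $\nu(s_1)\alpha^i$. For every $a\ne a_k$, add wires with free weights from every source and every $U_i$ to every $V_j$. The head's value then ranges over the span of
$$\beta^j\nu(s)\pi(a|s)\quad(s\ne s_1),\qquad\beta^j\nu(s_1)\alpha^i\pi(a|s_1)\quad(0\le i\le i_0),$$
where $0\le j<j_0$ and $a\ne a_k$. The number of these functions is
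$$(k-1)j_0(m+i_0)\ge\tfrac14(k-1)r(m+r).$$

It remains to prove independence. A linear relation on positive policies extends to all policies by continuity. Write it as
$$\sum_{s\ne s_1,\ a\ne a_k}c_{s,a}(\beta)\,\nu(s)\pi(a|s)+\nu(s_1)\sum_{i,\ a\ne a_k}c'_{i,a}(\beta)\,\alpha^i\pi(a|s_1)=0,$$
with polynomials $c_{s,a}$ and $c'_{i,a}$.

Set all free coordinates except $\beta$ to zero. This gives $c_{s_2,a_1}=0$. Next, let $\beta\in(0,\frac12)$ vary, and set just one further free coordinate $\pi(a|s)$, with $s\ne s_1$, to $\frac12$. This gives $c_{s,a}=0$. After division by $\nu(s_1)$, the remaining relation is a combination of distinct monomials. Its coefficients vanish too.

**Part (c).** Let $t=\min(r,m)$, and fix distinct states $s_1,\dots,s_t$. Given fewer than $k^t$ deterministic policies, choose a deterministic $\pi^\circ$ that differs from each of them on these states.

Wire a chain with unit weights from the source $s_1$, through gates at $s_2,\dots,s_t$, to the head. Use the actions of $\pi^\circ$ on all wires, including those of the tail, and for $a^\circ$. The head has value
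$$\nu(s_1)\prod_{i=1}^t\pi\big(\pi^\circ(s_i)\,\big|\,s_i\big).$$
This vanishes on the list. At $\pi^\circ$, however, $h_d\,\pi^\circ(a^\circ|s^\circ)=\nu(s_1)>0$. Lemma 2 gives the claim.

For part (d), we need replacements for $\alpha$ and $\beta$ in an arbitrary graph.

**Lemma 3.** *At every state $o$ there are two closed walks $w,w'$ for which $\pi_w$ and $\pi_{w'}$ are algebraically independent functions of $\pi$.*

*Proof.* Let $\xi$ satisfy $\sum_a\xi(s,a)=0$ for all $s$, and put $\pi^\epsilon(a|s)=(1+\epsilon\xi(s,a))/k$. The derivative of $\log\pi^\epsilon_w$ at $\epsilon=0$ is the sum of $\xi$ along $w$.

Suppose this sum vanishes for all closed walks at $o$. It then vanishes for every closed walk, since any closed walk can be inserted into a suitable one at $o$. A stationary flow on the edges is a nonnegative combination of cycles. So for small $\epsilon>0$, the stationary law $\nu^\epsilon$ of $\pi^\epsilon$ satisfies
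$$0=\sum_{s,a}\nu^\epsilon(s)\pi^\epsilon(a|s)\xi(s,a)=\frac\epsilon k\sum_{s,a}\nu^\epsilon(s)\xi(s,a)^2.$$
As $\nu^\epsilon>0$, we get $\xi=0$.

Hence the differentials of the $\pi_w$ at the uniform policy span a space of dimension $p\ge2$. Choose two that are independent. The image of $(\pi_w,\pi_{w'})$ on positive policies contains an open set, so no nonzero polynomial vanishes on it. ∎

**Part (d).** Choose the two walks of Lemma 3 at each state, and let $\ell_0$ be the largest of their combined lengths. Take a walk with $L$ states that ends at a fork, and let $o$ be its first state. This walk carries the head and the tail. Let $w,w'$ be the closed walks chosen at $o$, and put $t=\lfloor r/\ell_0\rfloor$.

Suppose $t\ge1$. Starting from the source $o$, lay a chain of gates along $t$ laps of $w$, with one gate after each edge and unit weights. The gate $U_i$ that ends lap $i$ has value $\nu(o)(\pi_w)^i$.

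Lay a second such chain along $t$ laps of $w'$. It has no wire from the source, and its last gate is the head. For $1\le i,j\le t$, add a wire of weight $c_{ij}$ from $U_i$ to the first gate of the $j$-th lap from the end, along the first edge of $w'$.

This uses at most $t\ell_0\le r$ gates up to and including the head, whose value is
$$\nu(o)\sum_{i,j=1}^tc_{ij}(\pi_w)^i(\pi_{w'})^j.$$
These $t^2$ functions are independent by Lemma 3. So in all cases $N(n,L)\ge\max(1,t^2)\ge r^2/(4\ell_0^2)$. ∎

### A.5 Proof of Proposition 2

**Upper bound.** Write $Z_t=(\hat s_t,\hat a_t)$ and $Z_i^j=(Z_i,\dots,Z_j)$. For $j\ge1$, let
$$I_j=I(\hat s_j;Z_{<0}\mid Z_0^{j-1})=H(\hat s_j|Z_0^{j-1})-H(\hat s_j|Z_{<j}).$$
By stationarity, $I_j$ is nonincreasing. The past and the future are independent given $(z_0,Z_0)$. The chain rule and data processing therefore give
$$LI_L\le\sum_{j=1}^LI_j\le I(Z_1^L;Z_{<0}\mid Z_0)\le H(z_0|Z_0)\le\ln\kappa.$$
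By the inequalities of Pinsker and Jensen, the laws of $\hat s_L$ given $Z_{<L}$ and given $Z_0^{L-1}$ are at expected total variation distance at most $\sqrt{\ln\kappa/(2L)}$.

Let $\tilde\sigma$ be the law of $Z_0^{L-1}$ extended by one step of $P_y$. The expected distance between the law of $\hat s_L$ given $Z_0^{L-1}$ and $P_y(\cdot|Z_{L-1})$ equals $\mathrm{TV}(\sigma_L^{x\to y},\tilde\sigma)$. The laws $\tilde\sigma$ and $\sigma_L^y$ share their final kernel, so $\mathrm{TV}(\tilde\sigma,\sigma_L^y)\le\mathrm{TV}(\sigma_L^{x\to y},\sigma_L^y)$. The triangle inequality completes the bound.

**Lower bound.** Let $\lambda$ be the odd integer in $[3L/\tau,3L/\tau+2)$. Then $\lambda\ge3$ and $3L\le\tau\lambda\le5L$. The self MDP has one action and emits independent blocks of bits. Each block consists of:

1. $\tau$ fair *key* bits;
2. $L$ further fair bits;
3. $\tau$ groups of $\lambda$ bits, independent given the keys, with group $i$ uniform among the strings whose majority is key $i$.

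The state records the position in the block, the keys so far, the number of ones in the current group, and the current bit. The map $f$ returns the current bit. There are at most $7L\cdot2^\tau\cdot6L\cdot2=84L^22^\tau$ states.

No $L+1$ consecutive bits contain both a key bit and a group bit of the same block. After averaging over the keys, the group bits are independent and fair. So objective $2_L$ holds. Objective 1 is trivial.

The infinite past almost surely determines the position in the block. The true block boundaries satisfy all majority constraints. Any wrong shift treats some non-key position as a key. With positive probability, this bit is 1 and all other bits of its block and the next block are 0, since $\lambda\ge3$. That event violates a shifted constraint, and by independence it almost surely occurs somewhere in the past.

So when the next bit belongs to a group, the past determines the corresponding key. A group bit equals its key with probability
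$$\frac12+\frac12\binom{\lambda-1}{(\lambda-1)/2}2^{-(\lambda-1)}\ge\frac12+\frac1{2\sqrt{2\lambda}},$$
using $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$. At least $3/5$ of all positions belong to groups. Hence
$$\delta\ge\frac35\cdot\frac1{2\sqrt{2\lambda}}\ge\frac3{10\sqrt{10}}\sqrt{\frac\tau L}\ge\frac1{11}\sqrt{\frac\tau L}.\qquad∎$$
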